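# Selection by attention needs fewer dimensions in longer contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attention head can select the most relevant element of a context because inner products of feature maps can approximate a utility function that represents relevance. This work asks how the required feature dimension depends on the context length $n$. For $s$-Hölder utilities and independent uniform keys on the $d$-dimensional torus, it is shown that the dimension needed to select an $\varepsilon$-optimal key with probability $1-\delta$ has order

$$1+\varepsilon^{-d/s}\min\{1,\log(1/\delta)/n\}^{\min(1,2/s)}.$$

The upper and lower bounds match up to constants when $s\le2$ or $d=1$, and up to a power of $\log n$ otherwise. Selection therefore beats the optimal rate $\varepsilon^{-d/s}$ for approximating the utility by a power of the context length, and that power changes at $s=2$. The case $s>2$ rests on a volume inequality for near-optimal sets of smooth functions, proved using semialgebraic geometry.

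## 1 Introduction

This paper determines how many dimensions an attention head needs in order to select the most relevant element of a random context. Given a query $q$ and keys $x_1,\dots,x_n$, a head with feature maps $\phi,\psi:\mathcal X\to\mathbb R^m$ computes

$$\mathrm{Attention}(q,\boldsymbol x)=\sum_i\alpha_ix_i,\qquad \alpha_i=\frac{\exp(\beta\langle\phi(q),\psi(x_i)\rangle)}{\sum_j\exp(\beta\langle\phi(q),\psi(x_j)\rangle)}.$$

Altabaa and Lafferty (2024) model relevance by a query-dependent preorder, which they represent by a utility $u(q,x)$ using the theorem of Debreu (1954). They then approximate $u$ by an inner product of multi-layer perceptrons (MLPs). For Lipschitz $u$ and accuracy $\varepsilon$, their construction has $m$ of order $\varepsilon^{-d}$. For smoothness $s$, the classical optimal rate of bilinear approximation is $\varepsilon^{-d/s}$ (see Griebel and Harbrecht, 2014). Selection, however, only requires the head to identify a winner, and in a long context few keys are plausible winners. We ask how much this is worth.

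Earlier bounds on head dimension either grow with $n$ or do not involve it. Arbitrary attention patterns need dimension linear in $n$ (Bhojanapalli et al., 2020), while logarithmic dimension suffices for sparse ones (Sanford et al., 2023). Amsel et al. (2024) prove rank lower bounds for nearest-neighbor selection with linear feature maps. Bruno et al. (2026) find the scale of $\beta$ at which attention over many random keys begins to select.

The closest results concern retrieval from a finite collection. Any $k$ of $M$ items can be ranked first in dimension $2k+1$ (Alon et al., 1985; see also Weller et al., 2025, and Wang et al., 2026). Doing so with optimal margin takes dimension $\Theta(k\log(M/k))$ (Bangachev et al., 2026). We use both the polynomial construction and the counting method of Alon et al. In those works the sparsity $k$ is given. Here the utility has no sparsity, and the main difficulty is to find how much effective sparsity a random context creates.

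Write

$$t=\min\{1,\log(1/\delta)/n\},$$

and let $m_s(\varepsilon,\delta,n)$ be the dimension needed to select an $\varepsilon$-optimal key with probability $1-\delta$, in the worst case over $s$-Hölder utilities. Our results are as follows.

***Smoothness at most two.*** For $s\le2$, we show that

$$m_s\lesssim1+\varepsilon^{-d/s}\,t.$$

In this range, context length substitutes for head dimension in direct proportion.

***Higher smoothness.*** For $s>2$, the best keys may lie along thin ridges, which have little volume but are expensive to describe. We bound how many such ridges a smooth function can have, and obtain

$$m_s\lesssim1+\varepsilon^{-d/s}\,t^{2/s}\,\big(\log(e/t)\big)^{(d-1)(1-2/s)}.$$

***Lower bound.*** For every $s>0$ and $\delta\le1/100$,

$$m_s\gtrsim1+\varepsilon^{-d/s}\,t^{\min(1,2/s)}.$$

The lower bound allows arbitrary measurable feature maps, while the upper bounds are attained by MLPs.

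## 2 Head dimension of selection from a random context

In this section we reduce the construction of a head to a geometric count. We first fix the setting.

**Preliminaries: smooth utilities.** Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, identified with $[0,1)^d$. Fix $s>0$ and put $\ell=\lceil s\rceil-1$. Let $\mathcal H^s_D$ consist of the $\mathbb Z^D$-periodic $C^\ell$ functions with $|\partial^\nu f|\le1$ for $|\nu|\le\ell$ and

$$|\partial^\nu f(x)-\partial^\nu f(y)|\le\|x-y\|^{s-\ell}\qquad\text{for }|\nu|=\ell.$$

A utility is a function $u\in\mathcal H^s_{2d}$, so $u(q,\cdot)\in\mathcal H^s_d$ for every $q$. Throughout, $c,C>0$ depend only on $d$ and $s$, cubes are parallel to the axes, and $|A|$ denotes volume. On a cube of side $\rho$, the degree-$\ell$ Taylor polynomial $T$ of $f\in\mathcal H^s_d$ at the center satisfies

$$|\partial^\nu(f-T)|\le C\rho^{s-|\nu|},\qquad|\nu|\le\ell.\tag{1}$$

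**Preliminaries: selection error.** Let $q,x_1,\dots,x_n$ be independent and uniform on $\mathcal X$. We always assume $n\ge2$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. The error of a head is the expected weight that it places on keys that are not $\varepsilon$-optimal:

$$\mathrm{Err}_\varepsilon=\mathbb E\sum_i\alpha_i\,\mathbf 1\Big\{u(q,x_i)<\max_ju(q,x_j)-\varepsilon\Big\}.$$

**Definition 2.1 (Head dimension).** Let $m_s(\varepsilon,\delta,n)$ be the least $m\ge1$ such that, for every $u\in\mathcal H^s_{2d}$, some measurable $\phi,\psi:\mathcal X\to\mathbb R^m$ and some $\beta>0$ achieve $\mathrm{Err}_\varepsilon\le\delta$.

Consider the grid of cubes of side $h=1/N$, where $N\ge3$ is an integer. Write $3Q$ for the closed cube of side $3h$ concentric with a grid cube $Q$.

**Definition 2.2 (Thin cubes).** For $0<\theta\le1$, a closed grid cube $Q$ is *$\theta$-thin* for $f$ if

$$\big|\{x\in3Q:f(x)\ge\max_Qf-h^s\}\big|<\theta h^d.$$

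Let $\mathcal T(h,\theta)$ be the largest number of $\theta$-thin grid cubes in $\mathcal X$, over all $f\in\mathcal H^s_d$.

**Theorem 2.3 (Head dimension in terms of thin cubes).** *There is a mesh $h\ge c\varepsilon^{1/s}$ such that, for every $0<\theta\le1$,*

$$m_s(\varepsilon,\delta,n)\le C\Big(1+\mathcal T(h,\theta)+\frac{t}{\theta h^d}\Big).$$

*The bound is attained by MLPs $\phi,\psi$ with $\beta=2\varepsilon^{-1}\log(4n/\delta)$.*

*Proof.* Fix $f\in\mathcal H^s_d$ and put

$$k=\mathcal T(h,\theta)+\lceil2\cdot3^dt/(\theta h^d)\rceil,\qquad K=3^dk.$$

We first find a union $U$ of at most $K$ grid cubes such that, with probability at least $1-\delta^2$,

$$\text{some key }x_i\in U\text{ has }f(x_i)\ge\max_jf(x_j)-h^s.\tag{2}$$

If $k\ge h^{-d}$, take $U=\mathcal X$. Otherwise $t<1$, so $nt=\log(1/\delta)$. List the grid cubes $Q_1,Q_2,\dots$ in decreasing order of $\max_{Q_i}f$, and set

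$$U=\bigcup_{i\le k}3Q_i,\qquad\tau=\max_{Q_k}f,\qquad G=\{x\in U:f(x)\ge\tau-h^s\}.$$

At least $2\cdot3^dt/(\theta h^d)$ of the first $k$ cubes are not thin, and each of these has $|G\cap3Q_i|\ge\theta h^d$. Almost every point lies in at most $3^d$ of the cubes $3Q_i$, so $|G|\ge2t$. Hence $G$ contains a key with probability at least $1-e^{-2nt}=1-\delta^2$. On this event (2) holds, since the best key either lies in $U$ or has value at most $\tau$.

Next we construct the features. Number the grid cubes by distinct integers. Let $\iota(x)$ be the number of the cube containing $x$, ignoring the null set of cube boundaries. The key map, which does not depend on $f$, is

$$\psi(x)=\big(\iota(x)^a\,x^\nu\big)_{0\le a\le2K,\ |\nu|\le\ell}.$$

It has $(2K+1)\binom{d+\ell}{d}$ coordinates. Let $S$ be the set of numbers of the cubes in $U$. Let $(L_b)_{b\in S}$ be the Lagrange basis polynomials for the nodes $S$, and let $T_b$ be the Taylor polynomial of $f$ on cube $b$. The function

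$$v_f(x)=\sum_{b\in S}L_b(\iota(x))\,T_b(x)-\Lambda\prod_{b\in S}(\iota(x)-b)^2\tag{3}$$

is linear in $\psi(x)$. On $U$ we have $|v_f-f|\le Ch^s$ by (1). Off $U$ the product is at least one, so for large $\Lambda$ we have $v_f\le-1\le f$ there.

Partition the queries into finitely many cubes, so small that $|u(q,\cdot)-u(q',\cdot)|\le h^s$ when $q'$ is the center of the cube containing $q$. Let $\phi(q)$ be the coefficient vector of $v_{u(q',\cdot)}$. For a constant $C_0$, every key $x$ then has score $\langle\phi(q),\psi(x)\rangle\le u(q,x)+C_0h^s$. By (2), with probability at least $1-\delta^2$, some key has score at least $\max_ju(q,x_j)-C_0h^s$.

Take the least $N\ge3$ with $4C_0h^s\le\varepsilon$. On the last event, every key that is not $\varepsilon$-optimal scores at least $\varepsilon/2$ below the top score. Thus

$$\mathrm{Err}_\varepsilon\le\delta^2+ne^{-\beta\varepsilon/2}\le3\delta/4.$$

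Finally, MLPs are dense in $C([0,1]^d)$ (Cybenko, 1989), hence in $L^1$. So there are MLPs with the same output dimension that converge almost everywhere to $\phi$ and $\psi$. By dominated convergence, their error is eventually below $\delta$. ∎

**Corollary 2.4.** *If $s\le2$, then $m_s(\varepsilon,\delta,n)\le C(1+\varepsilon^{-d/s}t)$.*

*Proof.* Let $z$ maximize $f$ on $Q$. Then $f(z+y)\ge f(z)+\langle v,y\rangle-C\|y\|^s$, with $v=\nabla f(z)$ if $s>1$ and $v=0$ otherwise. So $f\ge f(z)-h^s$ on a half-ball of radius $ch$ in $3Q$. Hence $\mathcal T(h,\theta)=0$ for a small constant $\theta$. ∎

**Remark 2.5.** The coefficients in (3) are very large. They can be made bounded at the cost of a factor $\log(2/\varepsilon)$ in the dimension. The device comes from compressed sensing (Candès and Tao, 2005) and was used for attention by Sanford et al. (2023).

Let $M\le(2/\varepsilon)^C$ bound the numbers of key and query cubes. Draw independent standard Gaussian vectors $g_b\in\mathbb R^p$, one per key cube, with $p=\lceil CK\log M\rceil$. Fix $S$ and a target $y\in[-1,1]^S$. With probability at least $1-e^{-cp}$, the matrix with rows $(g_b)_{b\in S}$ has least singular value at least $\sqrt p/2$. The shortest $a_y$ with $\langle a_y,g_b\rangle=y_b$ on $S$ then has norm at most $2\sqrt{K/p}$. It is independent of the other $g_b$, so $|\langle a_y,g_b\rangle|\le1/2$ for all $b\notin S$, except with probability $2Me^{-p/(32K)}$.

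A union bound covers all query cubes, taking as targets the rescaled Taylor coefficients and the all-ones vector. Use these interpolants in (3), with $2(1-\langle a_{\mathbf 1},g_{\iota(x)}\rangle)$ in place of the product. The key features are now $1$ and $x^\nu g_{\iota(x)}$. We have $\Lambda,\|\phi\|\le C$ and, with high probability, $\|\psi\|\le C\sqrt p$.

## 3 Connection to the geometry of near-optimal sets

When $s>2$, a nondegenerate maximum loses height $h^s$ within distance about $h^{s/2}\ll h$, so thin cubes do occur. They can be thin in several directions, with a different width in each. In this section we count them. We follow Yomdin (1983) in replacing a smooth function by Taylor polynomials and applying semialgebraic geometry, here at a separate scale for each width.

### 3.1 Background on semialgebraic sets

We use the following case of the quasi-convex decomposition theorem with parameters.

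**Theorem (Kurdyka and Parusiński, 2006).** *Let $A\subset\mathbb R^p\times\mathbb R^D$ be semialgebraic. There is $L<\infty$ such that every fiber $A_a\subset\mathbb R^D$ is a union of at most $L$ sets with the following property. Any two points $y,y'$ of the same set are joined within it by an arc of length at most $L\|y-y'\|$.*

The theorem controls the regular solutions of a polynomial system under any small Lipschitz perturbation. For a $j\times d$ matrix with $j\le d$, write $\sigma_{\min}$ for its $j$-th singular value.

**Lemma 3.1.** *There are $c_0,C>0$ with the following property. Let $1\le j\le d$, let $P:\mathbb R^d\to\mathbb R^j$ be a polynomial map of degree at most $\ell$, and let $E$ be a $c_0$-Lipschitz map from a cube to $\mathbb R^j$. Then*

$$\{x:P(x)=E(x),\ \sigma_{\min}(DP(x))\ge1/2\}$$

*is a union of at most $C$ sets, on each of which some coordinate projection $\pi:\mathbb R^d\to\mathbb R^{d-j}$ satisfies $\|x-x'\|\le C\|\pi x-\pi x'\|$.*

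*Proof.* For a set $I$ of $j$ coordinates, let $\pi_I$ delete those coordinates. Put $\Phi_I=(P,\pi_I)$ and

$$V_I=\{x:\|v\|\le4d\,\|D\Phi_I(x)v\|\text{ for all }v\}.$$

These sets cover $\{\sigma_{\min}(DP)\ge1/2\}$. Indeed, choose $I$ so that the corresponding square submatrix $A$ of $DP(x)$ has the largest absolute determinant. By Cramer's rule, the entries of $B=A^{-1}DP(x)$ are at most one in absolute value. Thus $\|B\|\le d$, and $DP(x)=AB$ gives $\|A^{-1}\|\le2d$. The columns of $B$ indexed by $I$ form the identity, so

$$\|v\|\le2d\,\|DP(x)v\|+(d+1)\|\pi_Iv\|,$$

and $x\in V_I$.

The sets $\{(\lambda x,\Phi_I(x)):x\in V_I\}$ form a semialgebraic family, whose parameters are $\lambda>0$ and the coefficients of $P$. Let $L$ be the constant given by the theorem, maximized over $I$, and then fix $\lambda=1/(8dL)$. Along an arc in one of these sets, $\|\dot x\|\le4d\,\|\tfrac{d}{d\tau}\Phi_I(x(\tau))\|$. So for $x,x'$ in the same piece,

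$$\|x-x'\|\le4dL\big(\lambda\|x-x'\|+\|\Phi_I(x)-\Phi_I(x')\|\big).$$

This gives $\|x-x'\|\le8dL\|\Phi_I(x)-\Phi_I(x')\|$. If both points solve $P=E$, then

$$\|x-x'\|\le8dL\big(c_0\|x-x'\|+\|\pi_Ix-\pi_Ix'\|\big).$$

Take $c_0=1/(16dL)$. ∎

### 3.2 Smooth functions have few thin cubes

Fix $s>2$ and $f\in\mathcal H^s_d$, and put $\eta=h^s/d$. For $J\subset[d]$, let $\mathbb R^J$ be the corresponding coordinate subspace.

**Definition 3.2 (Peaks).** For $1\le j\le d$, a point $z$ is a *$(j,w)$-peak* if, for some set $J$ of $j$ coordinates and some $0<r_z\le w$,

$$f(z+y)\le f(z)-\eta\qquad\text{for all }y\in\mathbb R^J\text{ with }\|y\|_\infty=r_z.$$

A $(j+1,w)$-peak is also a $(j,w)$-peak. The next lemma shows that a thin cube must lie near peaks.

**Lemma 3.3.** *Let $0<w_1,\dots,w_d\le h/d$. If, for each $j$, the cube $3Q$ contains no $(j,w_j)$-peak, then*

$$\big|\{x\in3Q:f(x)\ge\max_Qf-h^s\}\big|\ge w_1\cdots w_d/d!.$$

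*Proof.* Let $W_j=w_1+\dots+w_j$. We show by induction that, whenever $J$ has $j$ elements and $z+[-W_j,W_j]^J\subset3Q$,

$$\mathrm{vol}_j\{y\in[-W_j,W_j]^J:f(z+y)\ge f(z)-j\eta\}\ge w_1\cdots w_j/j!.$$

The case $j=0$ is trivial. For $j\ge1$, consider the compact set

$$Y=\{y\in[-w_j,w_j]^J:f(z+y)\ge f(z)-\eta\}.$$

Since $z$ is not a $(j,w_j)$-peak, $\|y\|_\infty$ takes every value in $(0,w_j]$ on $Y$. So the projection of $Y$ on some coordinate $i\in J$ has measure at least $w_j/j$. For each value in that projection, choose $y\in Y$ above it and apply the induction hypothesis at $z+y$, with coordinates $J\setminus\{i\}$. Fubini's theorem completes the induction.

Now take $j=d$ and let $z$ maximize $f$ on $Q$. ∎

Peaks in $j$ directions form a set of codimension $j$, up to a scale determined by their width.

**Lemma 3.4.** *Suppose $w\le r\le\rho$ and $\rho^{s-2}w^2\le4h^s$. Then the $(j,w)$-peaks in any cube of side $\rho$ can be covered by $C(\rho/r)^{d-j}$ cubes of side $r$.*

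*Proof.* Fix $J$. Let $z_1,\dots,z_M$ be peaks for $J$ in the cube, at mutual $\ell_\infty$-distances greater than $3r$. It suffices to show $M\le C(\rho/r)^{d-j}$.

We first turn peaks into nondegenerate critical points by a linear tilt, as in the Alexandrov–Bakelman–Pucci argument. Put

$$a=\frac{\eta}{2dw},\qquad\kappa=\frac{2dw}{a}=\frac{4d^3w^2}{h^s}\le16d^3\rho^{2-s}.$$

For one of the peaks $z$, and for $p\in\mathbb R^J$, define

$$g(p)=\max\{f(z+y)+\langle p,y\rangle:y\in[-r_z,r_z]^J\}.$$

If $p\in[-a,a]^J$, then $|\langle p,y\rangle|\le\eta/2$, so every maximizer is interior.

The function $g$ is convex, with partial derivatives in $[-w,w]$. By Alexandrov's theorem it has a second-order expansion almost everywhere. Along almost every line in direction $i$, the integral of $\partial_{ii}g$ is at most $2w$. So the mean of $\operatorname{tr}D^2g$ over $[-a,a]^J$ is at most $dw/a=\kappa/2$. By Markov's inequality, $D^2g(p)\preceq\kappa I$ on at least half of this cube. Call these values of $p$ good for $z$.

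Let $p$ be good and let $y$ be a maximizer, so that $\nabla g(p)=y$. For small $v\in\mathbb R^J$,

$$f(z+y+v)+\langle p+v/\kappa,\,y+v\rangle\le g(p+v/\kappa)\le g(p)+\frac{\langle v,y\rangle}{\kappa}+\frac{\|v\|^2}{2\kappa}+o(\|v\|^2).$$

Substituting $g(p)=f(z+y)+\langle p,y\rangle$ gives

$$f(z+y+v)-f(z+y)+\langle p,v\rangle\le-\frac{\|v\|^2}{2\kappa}+o(\|v\|^2).$$

Thus $\nabla_Jf=-p$ and $\kappa D_J^2f\preceq-I$ at $z+y$.

By averaging, a single $p$ is good for at least $M/2$ of the peaks. Put $F=\kappa(\nabla_Jf+p):\mathbb R^d\to\mathbb R^J$. We have found at least $M/2$ points at which $F=0$ and $\sigma_{\min}(DF)\ge1$. They are $r$-separated and lie in a cube of side $3\rho$.

Divide that cube into a bounded number of cubes of side at most $c_1\rho$. On each, let $T$ be the Taylor polynomial of $f$, and put $P=\kappa(\nabla_JT+p)$ and $E=P-F$. By (1),

$$\|DE\|\le C\kappa(c_1\rho)^{s-2}\le Cc_1^{s-2}\le\min(c_0,1/2)$$

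for a small constant $c_1$. Our points therefore satisfy $P=E$ and $\sigma_{\min}(DP)\ge1/2$. Those in one piece from Lemma 3.1 project to $r/C$-separated points in a $(d-j)$-dimensional cube of side $3\rho$. There are at most $C(\rho/r)^{d-j}$ of them, and the number of pieces is bounded. ∎

We can now prove the main estimate of this section.

**Theorem 3.5 (Number of thin cubes).** *For $s>2$ and $0<\theta\le1$,*

$$\mathcal T(h,\theta)\le C\,h^{-d}\,\theta^{2/(s-2)}\log^{d-1}(e/\theta).$$

*Proof.* Let $K=\lfloor\log_2(1/(d^d\,d!\,\theta))\rfloor$. If $K\le0$, then $\theta\ge c$ and the bound is trivial, so assume $K\ge1$.

Put $w(k)=2^{-k}h/d$. For a thin cube $Q$, let $k_j$ be the least $k\ge0$ such that $3Q$ contains no $(j,w(k))$-peak. It is finite by uniform continuity, and $k_1\ge\dots\ge k_d$. Lemma 3.3 gives $\sum_jk_j\ge K$.

Repeatedly decrease the last nonzero entry until the sum equals $K$. Call the resulting vector, still written $(k_j)$, the type of $Q$. There are at most $(K+1)^{d-1}$ types, each nonincreasing. Whenever $k_j\ge1$, the cube $3Q$ contains a $(j,w(k_j-1))$-peak.

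Fix a type and define

$$\rho_j=h\,4^{k_j/(s-2)}\quad(1\le j\le d),\qquad\rho_{d+1}=h.$$

Choose an integer $\rho_0\ge\rho_1$. Extend the grid periodically, and let $Y$ be the set of centers of the cubes of this type in $[0,\rho_0]^d$.

We claim that, for $0\le j\le d$, the points of $Y$ in any cube of side $\rho_j$ can be covered by $C(\rho_j/\rho_{j+1})^{d-j}$ cubes of side $\rho_{j+1}$. This is trivial when $j=0$. It is also trivial when $k_j=0$, since then $\rho_j=\rho_{j+1}$. Otherwise $w=w(k_j-1)$ satisfies

$$w\le h\le\rho_{j+1},\qquad\rho_j^{s-2}w^2\le4h^s.$$

Each point in question is within $\ell_\infty$-distance $3h/2$ of a $(j,w)$-peak, and these peaks lie in $4^d$ cubes of side $\rho_j$. Lemma 3.4 covers the peaks. Enlarging each covering cube fourfold and subdividing it proves the claim.

Applying the claim for $j=0,\dots,d$ in turn gives

$$\#Y\le C\prod_{j=0}^d\Big(\frac{\rho_j}{\rho_{j+1}}\Big)^{d-j}=\frac{C\rho_0^d}{\rho_1\cdots\rho_d}=C\rho_0^d\,h^{-d}\,4^{-K/(s-2)}.$$

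Divide by the number $\rho_0^d$ of periods, use $2^{-K}\le C\theta$, and sum over types. ∎

**Corollary 3.6.** *If $s>2$, then*

$$m_s(\varepsilon,\delta,n)\le C\Big(1+\varepsilon^{-d/s}\,t^{2/s}\big(\log(e/t)\big)^{(d-1)(1-2/s)}\Big).$$

*Proof.* Let $L=\log^{d-1}(e/t)$ and $\theta=(t/L)^{1-2/s}$. Then $\log(e/\theta)\le C\log(e/t)$. Both $\mathcal T(h,\theta)$ and $t/(\theta h^d)$ are therefore at most $Ch^{-d}t^{2/s}L^{1-2/s}$. Apply Theorem 2.3. ∎

**Remark 3.7.** Theorem 3.5 has a consequence that does not involve attention. Let $V=|\{x\in\mathcal X:f(x)\ge-h^s\}|>0$. At most $\mathcal T(h,\theta)+3^dV/(\theta h^d)$ grid cubes meet $\{f\ge0\}$. Choosing $\theta$ as above, with $V$ in place of $t$, gives

$$\big|\{x\in\mathcal X:\operatorname{dist}(x,\{f\ge0\})\le h\}\big|\le C\,V^{2/s}\big(\log(e/V)\big)^{(d-1)(1-2/s)}.$$

No nondegeneracy of $f$ is required.

## 4 Lower bound for arbitrary feature maps

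We now show that the powers of $\varepsilon$ and $t$ cannot be improved. We start with a finite statement, an average-case form of the counting argument of Alon et al. (1985).

Let $\xi\in\{0,1\}^{M\times M}$. A real matrix $R$ *misorders* the triple $(a,\{b,b'\})$, where $b\ne b'$, if $\xi_{ab}\ne\xi_{ab'}$ and

$$(\xi_{ab}-\xi_{ab'})(R_{ab}-R_{ab'})\le0.$$

**Lemma 4.1.** *There are absolute constants $c_*>0$ and $M_0\ge10$ such that, for every even $M\ge M_0$, some $\xi$ has the following property. Every matrix of rank at most $c_*M$ misorders at least a fifth of the triples.*

*Proof.* We use Warren's bound in the form given by Alon (1995): $L\ge v$ polynomials of degree at most $D$ in $v$ real variables have at most $(8eDL/v)^v$ sign patterns in $\{-,0,+\}^L$.

Partition the pairs $\{b,b'\}$ into $M-1$ perfect matchings, and fix one. Let $m=\lfloor c_*M\rfloor$ and write $R=UV^\top$ with $U,V\in\mathbb R^{M\times m}$. The $M^2/2$ differences $R_{ab}-R_{ab'}$ along the matching are quadratic in $2mM$ variables. For small $c_*$, they have at most

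$$(4eM/m)^{2mM}\le e^{M^2/800}$$

sign patterns.

Choose $\xi$ uniformly at random. For a fixed pattern, these $M^2/2$ triples are misordered independently, each with probability at least $1/4$. By Hoeffding's inequality, fewer than a fifth are misordered with probability at most $e^{-M^2/400}$. A union bound over patterns and matchings gives total probability at most $Me^{-M^2/800}$, which is less than one for large $M$. ∎

**Theorem 4.2 (Lower bound on the head dimension).** *For every $s>0$ and $\delta\le1/100$,*

$$m_s(\varepsilon,\delta,n)\ge c\big(1+\varepsilon^{-d/s}t^{\min(1,2/s)}\big).$$

*Proof.* Put $\bar s=\min(s,2)$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, even, nonincreasing on $[0,\infty)$, and positive exactly on $(-\frac12,\frac12)$. Choose it so that $\chi(x)=\prod_i\chi_0(x_i)$ equals one on a centered cube $B$ of volume $0.9$. The bump

$$g(x)=\chi(x)\,e^{-\|x\|^{\bar s}}$$

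has finite $s$-Hölder norm.

For $0<\lambda<1$, define $\tau(\lambda)$ by $|\{g>\tau(\lambda)\}|=\lambda$. The function $g$ is continuous, and strictly decreasing along rays where it is positive. Hence $\tau$ is well defined, continuous and strictly decreasing. For small $\lambda$ it equals $\exp(-(\lambda/\omega_d)^{\bar s/d})$, where $\omega_d$ is the volume of the unit ball. Therefore

$$\tau(0.9\lambda)-\tau(\lambda)\ge c\lambda^{\bar s/d},\qquad0<\lambda\le1/2.\tag{4}$$

We fix

$$\lambda=\min\Big\{\frac12,\ \frac1n\Big(1+\frac12\log\frac1{100\delta}\Big)\Big\},$$

so that $\lambda\ge1/n$ and $\lambda\ge t/5$.

Let $N$ be even with $M=N^d\ge M_0$. Let $z_1,\dots,z_M$ be the centers of the grid cubes of side $1/N$. With $\xi$ from Lemma 4.1, define, and extend periodically,

$$u(q,x)=c_1N^{-s}\sum_{a,b}\xi_{ab}\,\chi(N(q-z_a))\,g(N(x-z_b)).$$

The supports of the summands have disjoint interiors, so $u\in\mathcal H^s_{2d}$ for a small constant $c_1$. Put

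$$B_a=z_a+N^{-1}B,\qquad A_b=z_b+N^{-1}\{g>\tau(\lambda)\},\qquad A_b'=z_b+N^{-1}\{g>\tau(0.9\lambda)\}.$$

Let $\mathcal E$ be the event that:

- $q$ lies in some $B_a$;
- exactly two keys lie in $\bigcup_bA_b$;
- these two keys lie in sets $A'_b$ and $A'_{b'}$ with $b\ne b'$.

On $[0,1/2]$, the derivative of $\log(1-\lambda)$ is at least $-2$. Comparing with $\lambda=1/n$ gives

$$\binom n2\lambda^2(1-\lambda)^{n-2}\ge\frac12\Big(1-\frac1n\Big)^{n-1}e^{-2(n\lambda-1)}\ge\frac{100\delta}{2e}.$$

Since $1-1/M\ge0.9$, it follows that $\mathbb P(\mathcal E)\ge0.9^4\cdot100\delta/(2e)>12\delta$.

Consider any head of dimension at most $c_*M$. Draw independent uniform representatives $q_a\in B_a$ and $y_b\in A_b'$. The matrix $R_{ab}=\langle\phi(q_a),\psi(y_b)\rangle$ always has rank at most $c_*M$, so it misorders at least a fifth of the triples.

Conditionally on $\mathcal E$, the triple $(a,\{b,b'\})$ is uniform, and the three points are independent and uniform in their sets. Average over the representatives. With conditional probability at least $1/5$, we can label the two keys so that $\xi_{ab}=1$, $\xi_{ab'}=0$, and the key in $A'_{b'}$ scores at least as high as the key in $A'_b$.

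In that case the key in $A_b'$ receives weight at most $1/2$. Its utility exceeds $c_1N^{-s}\tau(0.9\lambda)$, while every other key has utility at most $c_1N^{-s}\tau(\lambda)$. By (4), it wins by more than $c_2N^{-s}t^{\bar s/d}$. If this quantity is at least $\varepsilon$, then

$$\mathrm{Err}_\varepsilon\ge12\delta\cdot\tfrac15\cdot\tfrac12>\delta.$$

Take the largest even $N$ with $c_2N^{-s}t^{\bar s/d}\ge\varepsilon$. If $N^d\ge M_0$, we obtain $m_s>c_*N^d\ge c\,\varepsilon^{-d/s}t^{\bar s/s}$. If $N^d<M_0$, or if there is no such $N$, then $\varepsilon^{-d/s}t^{\bar s/s}\le C$. In both cases the theorem follows, since $m_s\ge1$. ∎

**Remark 4.3.** The construction explains the change at $s=2$. A head of dimension $m$ cannot track arbitrary choices among $Cm$ bumps of height $m^{-s/d}$. Within the top $t$-fraction of a bump, the utility varies by a relative amount $t^{\bar s/d}$. Further smoothness lowers the bumps, but does not force their tops to be flatter than a paraboloid.

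## 5 Application: approximation of the selection function

We return to the question of Altabaa and Lafferty (2024). Let $\mathrm{Select}(q,\boldsymbol x)$ be a key of greatest utility. Under their margin condition, the upper bounds above give the following.

**Corollary 5.1.** *Let $u\in\mathcal H^s_{2d}$. Suppose that, with probability at least $1-\delta$, the best key exceeds all others in utility by more than $\varepsilon$. Then there are MLPs $\phi,\psi$, with output dimension bounded as in Corollary 2.4 or 3.6, such that*

$$\mathbb E\,\|\mathrm{Attention}(q,\boldsymbol x)-\mathrm{Select}(q,\boldsymbol x)\|\le2\sqrt d\,\delta.$$

*Proof.* If $x_{i^*}$ is the selected key, the norm is at most $\sqrt d\,(1-\alpha_{i^*})$. On the margin event, $x_{i^*}$ is the only $\varepsilon$-optimal key. Hence $\mathbb E(1-\alpha_{i^*})\le\delta+\mathrm{Err}_\varepsilon\le2\delta$. ∎

Margins typically shrink as the context grows. For example, if $s\le2$ and the margin has order $n^{-s/d}$, bilinear approximation of $u$ gives a dimension bound linear in $n$. Corollary 5.1 gives $O(\log(1/\delta))$, uniformly in $n$.

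**Remark 5.2.** The same gain cannot be obtained by approximating a better-chosen Debreu representation of the preorder. Suppose a score correctly orders all pairs of keys whose utilities differ by more than $\varepsilon$. For $n=2$, its error tends to zero as $\beta\to\infty$. By Theorem 4.2 with $t=1$, its dimension is at least $c\varepsilon^{-d/s}$ in the worst case. A narrower head must misorder some pairs, and (3) does so only among keys that are unlikely to matter.

## 6 Discussion

Representing a relevance relation and selecting by it have different costs. In a random context, selection saves a factor of about $n^{\min(1,2/s)}$ in the head dimension, until that dimension is constant. The saving concerns the vectors stored and compared for each token. We have not bounded the hidden widths of the MLPs that produce them, and our constants depend on $d$ and $s$.

One gap remains. For $s>2$ and $d\ge2$, the upper and lower bounds differ by the factor $(\log(e/t))^{(d-1)(1-2/s)}$. It arises only from the sum over types in Theorem 3.5, and we do not know whether it is necessary. The proofs also use periodicity, which excludes maxima on a boundary, and independence of the keys. It would be interesting to find the corresponding rates on domains with boundary and for dependent contexts.

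## References

- Alon, N. (1995). Tools from higher algebra. In *Handbook of Combinatorics*.
- Alon, N., Frankl, P., and Rödl, V. (1985). Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.
- Altabaa, A. and Lafferty, J. (2024). Approximation of relation functions and attention mechanisms. arXiv preprint.
- Amsel, N., Yehudai, G., and Bruna, J. (2024). On the benefits of rank in attention layers. arXiv:2407.16153.
- Bangachev, K., Bresler, G., Kogan, J., and Polyanskiy, Y. (2026). Is dimensionality a barrier for retrieval models? arXiv:2605.23556.
- Bhojanapalli, S., Yun, C., Rawat, A. S., Reddi, S., and Kumar, S. (2020). Low-rank bottleneck in multi-head attention models. *ICML*.
- Bruno, G., Chen, S., Lin, Z., Polyanskiy, Y., and Rigollet, P. (2026). Scaling limits of long-context transformers. arXiv:2605.08505.
- Candès, E. and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory* 51.
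- Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems* 2.
- Debreu, G. (1954). Representation of a preference ordering by a numerical function. In *Decision Processes*.
- Griebel, M. and Harbrecht, H. (2014). Approximation of bi-variate functions: singular value decomposition versus sparse grids. *IMA J. Numer. Anal.* 34.
- Kurdyka, K. and Parusiński, A. (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 137–177.
- Sanford, C., Hsu, D., and Telgarsky, M. (2023). Representational strengths and limitations of transformers. *NeurIPS*.
- Wang, Z., Yin, H., Liu, L., Tong, H., Song, Y., Wong, G., and See, S. (2026). $\mathbb R^{2k}$ is theoretically large enough for embedding-based top-$k$ retrieval. arXiv:2601.20844.
- Weller, O., Boratko, M., Naim, I., and Lee, J. (2025). On the theoretical limitations of embedding-based retrieval. arXiv:2508.21038.
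- Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264.
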